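# One Narrow Random CNN of Near-Linear Size Contains Strong Lottery Tickets for All Plain Norm-Bounded CNNs on Digital Images

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis asserts that a large random network can be pruned, without training, to approximate any smaller one. Its proofs for convolutional neural networks (CNNs) build the random network around the target's widths and kernel sizes. We show that this is unnecessary. Our targets are plain ReLU CNNs (stride one, no biases) with filters of $\ell_1$ norm at most 1 and inputs in $[0,1]$. Our random network is a stack of $3\times3$ convolutions of equal width, with one extra constant input channel. Fix the numbers of input channels, output channels and pixel values. Then a single such network, with $O(\log(k/\varepsilon))$ channels and $O(k\log^3(k/\varepsilon))$ weights, can with probability $1-\varepsilon$ be pruned to approximate within $\varepsilon$ every target with at most $k$ weights, whatever its depth, widths and kernel sizes. Allowing all real pixel values multiplies the depth by a factor of the order of the area of the receptive field. If the width $w$ is at least a constant multiple of both the target's width and $\log(k/\varepsilon)$, then depth $O(R+k\log(k/\varepsilon)/w^2)$ suffices for all real pixel values, where $R$ is the sum of the target's kernel sizes. This last bound is optimal in the worst case for $\varepsilon\le(3k)^{-2}$.

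## 1 Introduction

The architecture of a neural network is usually chosen before much is known about the function it will compute. The *lottery ticket hypothesis* (Frankle & Carbin, 2019) offers one reason why this works: a large random network holds many subnetworks, and some of them suit the task. Zhou et al. (2019) and Ramanujan et al. (2020) found subnetworks of standard CNNs that perform well with no training at all. The resulting *strong lottery ticket hypothesis* (SLTH) was proved for dense networks by Malach et al. (2020), and with logarithmic overhead by Pensia et al. (2020) and Orseau et al. (2020).

Da Cunha et al. (2022) proved it for CNNs: a norm-bounded target with $k$ weights can be approximated by pruning a random CNN with $O(k\log(k/\varepsilon))$ weights. In their theorem the target's architecture comes first, and the random network is fitted to it layer by layer. The experiments go in the opposite order, since they fix a standard network and ask what it contains. For a given stack of $3\times3$ convolutions, however large, the theorem says nothing about a target with one larger kernel or one wider layer. This leaves open whether lottery tickets come from the size of the random network or from its resemblance to the target.

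**Our contributions.** We prove that resemblance is not needed. We consider stride-one, bias-free ReLU targets whose filters have $\ell_1$ norm at most 1. The random network has $3\times3$ kernels, the same width in all hidden layers, and a constant input channel.

> **Informal version of Corollary 1.** Fix the numbers of input and output channels, and a finite set of pixel values in $[0,1]$. With probability $1-\varepsilon$, one random CNN with $O(\log\frac k\varepsilon)$ channels and $O(k\log^3\frac k\varepsilon)$ weights can be pruned to approximate within $\varepsilon$ every target with at most $k$ weights, on all images of all sizes with those pixel values.

The random network may thus be exponentially narrower than the target while having nearly the same size. The corollary is one end of a trade-off between width and depth. Theorem 2 covers widths down to logarithmic, and also treats real pixel values at an additional cost. Once the width exceeds the target's by a constant factor, Theorem 1 treats real pixel values at no additional cost. Theorem 3 shows that its depth is optimal up to a constant for small $\varepsilon$.

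The main obstacle is that a narrow network must pack many channels into one real number, while pruning pays for every bit of every constant. Unpacking $m$ bits takes about $m$ operations, each with constants accurate to $m$ bits. Simulating a layer of width $c$ one filter at a time therefore uses more than $c^3$ random weights, against $c^2$ in the target. We avoid this loss by organizing the channels as a memory hierarchy.

**Roadmap.** Section 2 states the results and outlines their proofs. Section 3 proves the lemmas, and the appendices prove the theorems.

### 1.1 Related Work

Burkholz (2022) extends the convolutional SLTH to signed inputs, residual blocks and other activations. Ferbach et al. (2023) treat equivariant networks, and da Cunha et al. (2023) treat structured pruning. In each case the random network is a widened version of the target. Sreenivasan et al. (2022) use extra depth to handle binary weights.

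Burkholz et al. (2022) reduce the width overhead by spreading a subset sum over several layers and carrying values along paths of bounded gain. Our Lemma 1 builds on that idea, and on the use of subset sums by Pensia et al. (2020).

Narrow networks have also been studied with freely chosen weights. The closest work is Vardi et al. (2022), from which we take the idea of packing a layer into a real number and unpacking it with the tent map of Telgarsky (2016). Their approximation of a dense target holds on most inputs. Its size is quadratic in the target's width with exponentially large weights, and cubic with bounded weights. Stier (2026) converts shallow networks, including CNNs, into deep narrow ones. He et al. (2022) factor a $d\times d$ kernel into $3\times3$ kernels using order $d^2$ channels.

We also use the baby-step giant-step method (Paterson & Stockmeyer, 1973), stacks encoded as real numbers (Siegelmann & Sontag, 1995), recursive blocking for hierarchical memory (Aggarwal et al., 1987), and shifted grids to remove exceptional inputs (Lu et al., 2021).

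## 2 Theoretical Results

Write $\sigma$ for the ReLU and $*$ for zero-padded convolution with stride one. Let $\|\mathbf K\|$ be the largest $\ell_1$ norm of a filter of $\mathbf K$. All errors are measured in the maximum norm, and $O(\cdot)$ hides absolute constants. Section 3.1 gives the remaining conventions.

A **target** is a network
$$f(\mathbf X)=\mathbf K^\ell*\sigma(\mathbf K^{\ell-1}*\cdots\sigma(\mathbf K^1*\mathbf X)),\qquad \mathbf X\in[0,1]^{D\times D\times c_0},$$
where $\mathbf K^i$ has shape $d_i\times d_i\times c_{i-1}\times c_i$ and $\|\mathbf K^i\|\le1$. This includes the class of da Cunha et al. (2022), who bound the $\ell_1$ norm of the whole tensor. Put
$$k_i=d_i^2c_{i-1}c_i,\qquad k=\sum_i k_i,\qquad R=\sum_i d_i,\qquad N=\sum_i d_i(c_{i-1}+c_i).$$
Then $\ell\le R\le k$ and $N\le2k$.

The **host** of width $w$ and depth $L$ is
$$g(\mathbf X)=\mathbf W^L*\sigma(\mathbf W^{L-1}*\cdots\sigma(\mathbf W^1*(\mathbf X,\mathbf 1))).$$
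It has centred $3\times3$ kernels with i.i.d. $\mathrm{Unif}([-1,1])$ entries and $w$ channels in every hidden layer. It takes $c_{\rm in}$ channels and a channel of ones, and returns $c_{\rm out}$ channels. *Pruning* sets some weights to zero.

One integer $b$ controls accuracy and confidence. For a sufficiently large absolute constant $C$, we assume
$$C(b+c_{\rm in}+c_{\rm out})\le w\le2^b,\qquad L\le 2^b, \tag{1}$$
and consider targets with $c_0=c_{\rm in}$, $c_\ell=c_{\rm out}$ and $k\le2^b$. In particular, $b$ is large. The host **contains $f$ on $V\subseteq[0,1]$** if one pruning is within $2^{-b}$ of $f$ for all $D$ and all $\mathbf X$ with entries in $V$.

We describe prunings by programs for a machine with $u=\lfloor2^{-31}w\rfloor$ *registers*. Each register holds a non-negative $D\times D$ image. Initially they hold the channels of $\mathbf X$, the constant $1$, and zeros. There are two instructions.

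- **Move**, of cost 1. Simultaneously, each register receives the content of some register, shifted by an offset in $\{-1,0,1\}^2$ and multiplied by a number in $\{0\}\cup[1/2,2]$. These choices may differ between registers.
- **Add** with precision $m\ge b$, of cost $1+pqm/u^2$. Given $p$ source registers $x$, $q$ destination registers $y$ and $A\in[-8,8]^{q\times p}$, it performs $y\leftarrow\sigma(y+\tilde Ax)$ at every pixel. Here $|\tilde A_{ij}-A_{ij}|\le2^{-m}$, and $\tilde A_{ij}=0$ whenever $A_{ij}=0$.

A *program* is a fixed sequence of instructions. It ends with an Add with $c_{\rm out}$ destinations and without the $\sigma$, whose result is the output. An *execution* is a choice of the matrices $\tilde A$, common to all pixels and inputs. Our programs will be correct in every execution.

**Lemma 1** (Pruning executes programs). *There is an absolute constant $C_1$ such that, under (1), the following holds with probability at least $1-2^{-b}$. For every program of cost at most $L/C_1$, some pruning of the host computes an execution of that program.*

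*Proof idea.* Half of the channels carry the registers, exactly up to known factors. The other half offer $\Omega(u^2)$ fresh weights every three layers, which we divide among $pq$ subset-sum problems. □

A *word* is a group of at most $v=\lfloor u/C_2\rfloor$ registers. Our programs use $O(v)$ registers, and we fix the constant $C_2$ so that they fit. By (1), $b,c_{\rm in},c_{\rm out}\le v$. A *subkernel* of $\mathbf K$ is obtained by setting some of its entries to zero.

**Lemma 2** (Large kernels). *Let $\mathbf K$ have shape $d\times d\times p\times q$, with $p,q\le v$, $\|\mathbf K\|\le1$ and $d^2p\le2^b$. There is a sequence of instructions, of cost $O(d+d^2pqb/u^2)$ and using $O(v)$ registers, with the following property.*

*Suppose that $x$ has entries in $[0,1]$ and that $y+\mathbf K'*x\ge0$ for every subkernel $\mathbf K'$. If two words hold $x$ and $y$ with errors $e_x\le1$ and $e_y$, then the first is unchanged, and the second ends up holding $y+\mathbf K*x$ with error at most $e_x+e_y+2^{-18b}$.*

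*Proof idea.* We keep copies of the input at consecutive shifts, and accumulators that will be shifted later by larger amounts. One Add then handles a kernel offset for every pair of a copy and an accumulator. □

**Theorem 1** (Hosts wider than the target). *Under (1), with probability at least $1-2^{-b}$, the host contains on $[0,1]$ every target such that*
$$w\ge C\max_i c_i\qquad\text{and}\qquad L\ge C\Big(R+\frac{kb}{w^2}\Big).$$

Narrower hosts need storage. Let $\mathbb G=2^{-6b}\mathbb Z\cap[0,2]$.

**Lemma 3** (Stacks). *In a program with at most $2^b$ instructions, one can implement, for each $1\le j\le b$, a stack of level $j$ holding up to $2^j$ words with entries in $\mathbb G$. A push accepts a word given with error at most $2^{-7b}$, and a pop returns it with error at most $2^{-20b}$. Each operation uses $O(v)$ scratch registers and costs $O(t_j)$, where*
$$t_j=j\,2^{j/2}b^{3/2}+2^jb^3/u.$$
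*One stack of each level occupies $O(v)$ registers in total.*

*Proof idea.* The entries are the digits of a real number in a large base. A taller stack needs more accurate constants, so we operate on fewer of its registers at a time. □

**Theorem 2** (Hosts of any width down to logarithmic). *Under (1), with probability at least $1-2^{-b}$, the following holds for every target. Let*
$$L_0=R+\ell b+b^{3/2}\Big(\frac Nw+\frac k{w^2}\Big)+\frac{b^4k}{w^3}.$$

1. *If $L\ge CL_0$, the host contains the target on every $V\subseteq[0,1]$ with $|V|\le2^b$. The pruning may depend on $V$.*
2. *If $L\ge Cc_{\rm in}(2R-2\ell+1)^2L_0$, the host contains the target on $[0,1]$.*

*Proof idea.* We halve the channels recursively, so that tall stacks are used rarely. A layer wider than both of its neighbours may be too expensive to store, so we produce and consume it in pieces. □

**Corollary 1** (One host for all targets). *Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$, and let $V\subseteq[0,1]$ be finite and non-empty. Put $b=\lceil C'\log_2(2k|V|/(\varepsilon\delta))\rceil$ for a large absolute constant $C'$, and suppose $c_{\rm in},c_{\rm out}\le b$. There is a host of width $O(b)$ and depth $O(kb)$, hence with $O(kb^3)$ weights, with the following property. With probability at least $1-\delta$, it can be pruned to approximate within $\varepsilon$, on all inputs with entries in $V$, every target with at most $k$ weights.*

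*Proof.* Take $w=\lceil3Cb\rceil$ and $L=\lceil6Ckb\rceil$. Then (1) holds for large $C'$, and every target with at most $k$ weights has $L_0\le6kb$. □

**Theorem 3** (Lower bound). *Fix the architecture with $\ell$ layers of kernel size $d\ge2$, with $c$ input and output channels, and with $2c$ channels in each hidden layer. Let $\varepsilon<1/2$. Suppose that a network of the host's form, with arbitrary fixed weights, can be pruned to approximate every target of this architecture within $\varepsilon$ on all inputs with entries in $\{0,1\}$. Then $L\ge R/2$, and the network has at least $\frac k8\log_2\frac1{3k\varepsilon}$ weights.*

### 2.1 Discussion on Theorems 1–3

**Size analysis.** The host has at most $9w^2L$ weights. For $\varepsilon=2^{-b}\le(3k)^{-2}$, Theorem 3 therefore gives $L=\Omega(R+kb/w^2)$. For these architectures, Theorem 1 is tight at every width that it covers.

Consider a target with $\ell\ge3$ layers, kernel size $d$ and hidden width $c$. Subject to (1), the following sizes suffice.

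| Host width | Host weights | Pixel values |
|---|---|---|
| $Cc\le w\le c\sqrt{db}$ | $O(kb)$ | all of $[0,1]$ |
| $b^{5/2}\le w\le Cc$ | $O(kb^{3/2})$ | at most $2^b$ |
| $w\le Cc$ | $O(kb^3)$ | at most $2^b$ |

The width in Corollary 1 cannot be made constant. With probability $2^{-9w^2}$, all weights between two given hidden layers are negative, and then every pruning outputs zero. A host for all targets has depth $\Omega(k)$, since a target can shift its input by $\Omega(k)$ pixels. Hence it needs $w=\Omega(\sqrt{\log k})$ to succeed with constant probability.

**Limitations.** We do not know whether the extra powers of $b$ in Theorem 2, or the extra factor in its second part, are necessary. Its activations carry many bits, as they encode many channels. The constants are very large, and we claim no efficient pruning algorithm. Strides and pooling are not treated.

**Generalizations.** A fully connected network on a $D\times D$ image, with rows of $\ell_1$ norm at most 1, is a target with $d_1=D$ and all other $d_i=1$, read at one pixel. Corollary 1 thus covers these networks too, even when their input dimension far exceeds the host's width. If only $\|\mathbf K^i\|\le B_i$ with $B_i\ge1$, the results apply to $f/\prod_iB_i$. One then rescales the output and adds $\log_2\prod_iB_i$ to $b$.

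## 3 Technical Analysis

### 3.1 Notation and Conventions

Images are extended by zero outside $\{1,\dots,D\}^2$. For $a\in\mathbb Z^2$, the shift $\tau_a$ is defined on this square by $(\tau_ax)(z)=x(z-a)$. A kernel of shape $d\times d\times p\times q$ is a family of matrices $K_a\in\mathbb R^{q\times p}$, indexed by a $d\times d$ box of offsets containing $0$. Both centred and one-sided kernels are thus allowed. We set
$$\mathbf K*x=\sum_aK_a\tau_ax,\qquad\|\mathbf K\|=\max_i\sum_{a,j}|(K_a)_{ij}|,$$
so that $\|\mathbf K*x\|_{\max}\le\|\mathbf K\|\,\|x\|_{\max}$.

Because of the padding, shifts do not always compose. However,
$$\tau_a\tau_{a'}=\tau_{a+a'}\quad\text{if $a$ and $a'$ lie in a common closed quadrant}, \tag{2}$$
since $z-a$ then lies coordinatewise between $z$ and $z-a-a'$.

Scratch registers are always set to zero by a Move before reuse. The register holding the constant $1$ is never changed.

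### 3.2 Executing a Program (Proof of Lemma 1)

Divide the layers into *stages* of three layers, except that the first stage has three, four or five. The input and output channels of a stage are its *ports*. Split the channel indices inside each stage into $H_1=\{1,\dots,\lfloor w/2\rfloor\}$ and its complement $H_2$. A weight at offset $0$ is *central*. Every weight that we do not explicitly keep is pruned.

**A good event.** Fix a stage, an input port $i$, an output port $i'$, an offset $a\in\{-1,0,1\}^2$ and a sign. For $h\in H_1$, consider the path $i\to h\to\cdots\to h\to i'$ that uses offset $a$ in the first layer and central weights afterwards. Call $h$ *good* if all weights of the path have absolute value in $[1/4,1/2]$, the last has the chosen sign, and the others are positive. This has probability at least $8^{-5}$, independently over $h$. The product of the weights of a good path has absolute value in $[4^{-5},1/8]$.

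Let $E$ be the event that, in every stage:

- every choice of ports, offset and sign has at least $8^{-6}w$ good indices;
- every port is joined by a central weight in $[1/2,1]$ to at least $w/16$ channels of $H_2$ in the adjacent inner layer.

By Chernoff's bound and (1), $\Pr(\overline E)\le20Lw^2e^{-\Omega(w)}\le2^{-b-1}$. The event $E$ does not involve the weights from $H_2$ to $H_2$ between inner layers. We condition on all other weights and assume $E$.

**Wires.** A *wire* from $i$ to $i'$ has an offset $a$ and a nominal gain $\gamma$ with $1/8\le|\gamma|\le2$. To build it, keep good paths with unused indices $h$, in increasing order, until their total absolute gain reaches $|\gamma|$. On a non-negative input $x$, the wire contributes exactly $\gamma'\tau_ax$ to port $i'$, where $\gamma'/\gamma\in[1,2]$. It uses at most $2^{11}$ paths. Since $4u\cdot2^{11}\le8^{-6}w$, any list of $4u$ wires can be built in one stage. A wire does not depend on those that follow it in the list.

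**Registers and Moves.** Between instructions, port $3u+r$ holds register $r$ multiplied by a factor $\lambda_r\in[1,2]$ that does not depend on the input. The first stage establishes this with wires of nominal gain 1. A Move takes one stage: to transfer $\theta\tau_a$ of register $r$, use a wire of nominal gain $\theta/\lambda_r$, or no wire if $\theta=0$.

**Adds.** Put $p'=\lfloor u/p\rfloor$, $q'=\lfloor u/q\rfloor$ and $n=\lceil C_3m/(p'q')\rceil$, for a large constant $C_3$. We use $n+3=O(1+pqm/u^2)$ stages. Throughout, the registers are carried along by wires placed last in the list.

The *opening stage* puts $\mu_jx_j$ in port $j$ for $j\le p$, with some $\mu_j\in[1,2]$. For $i\le q$, ports $u+i$ and $2u+i$ serve as accumulators $P_i^+$ and $P_i^-$, initially zero.

Next come $n$ *rounds*. In each round, wire each of these $p+2q$ ports to itself. As nominal gain, take the reciprocal of the product of that port's actual gains in the earlier rounds. These products then stay in $[1,2]$.

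In each round, also give every source port $p'$ *copies* in the first inner layer, and every accumulator $q'$ *collectors* in the second. These are channels of $H_2$ joined to the port by a central weight in $[1/2,1]$, which we keep. Choose them greedily, in a fixed order and without repetition. This is possible since $2u\le w/16$. The central weights from copies to collectors are called *free*. We will keep only non-negative free weights, so every ReLU in the rounds acts as the identity.

The *closing stage* first wires $P_i^+$ and $P_i^-$ to port $i$, for all $i$, with nominal gains $1$ and $-1$. It then wires the destination $y_i$ to port $i$ so that it contributes $\nu_iy_i$, with $\nu_i\in[1,2]$.

Consider a kept free weight $W$ from a copy of port $j$ to a collector of $P_i^\pm$. Its contribution to port $i$ in the closing stage is $\pm\alpha W\mu_jx_j$. The number $\alpha$ is the product of:

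- the gain of port $j$ before that round, in $[1,2]$;
- two weights in $[1/2,1]$;
- the gain of the accumulator after that round, in $[1/2,2]$;
- the absolute closing gain, in $[1,2]$.

Hence $\alpha\in[1/8,8]$. Each pair $(i,j)$ has its own $np'q'\ge C_3m$ free weights for each sign.

These free weights and their coefficients $\alpha$ are determined by the conditioned weights, the position of the opening stage, and $p,q,n,i,j$. They do not otherwise depend on the program. There are at most $2^{6b}$ such tuples. Apply Lemma 5 (Appendix C) to each tuple with $np'q'\ge C_3b$. For large $C_3$, each application fails with probability at most $2^{-8b}$, so all succeed with probability at least $1-2^{-b-1}$.

On this event, choose the free weights of $(i,j)$ so that $Z_{ij}=\sum\pm\alpha W$ is within $2^{-m-1}$ of $\nu_iA_{ij}/\mu_j\in[-16,16]$. Keep none if $A_{ij}=0$. Port $i$ then holds
$$\nu_i\,\sigma\Big(y_i+\sum_j\tilde A_{ij}x_j\Big),\qquad\tilde A_{ij}=Z_{ij}\mu_j/\nu_i,$$
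and $|\tilde A_{ij}-A_{ij}|\le2^{-m}$. One more stage moves this value to the port of $y_i$, replacing the old value.

For the last instruction, we need the closing stage to be the last stage of the host, which has no ReLU. We arrange this by inserting idle Moves at the start. We also need to avoid the factor $\nu_i$ there. So we omit the wires from $y$ and treat $y$ as $q$ additional sources. The host then outputs $\tilde Iy+\tilde Ax$, where $\tilde I$ is diagonal and within $2^{-m}$ of the identity.

To recover the coefficient of $y$ exactly, insert a Move before this instruction that multiplies a copy of $y_i$ by $\theta_i=1/\tilde I_{ii}$. This needs no change of weights: build the wires of that Move as for $\theta_i=1$, and regard the program's output as that of the following convention.

> *In the final Add, the coefficient of $y$ may also be perturbed by $2^{-m}$, and the destinations count as sources in the cost.*

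We adopt this convention for the final Add, both in the statement of Lemma 1 and below. With it, the inserted Move is idle and the proof is complete. □

**The final Add.** In all our programs the final Add subtracts the constant 1 from $c_{\rm out}$ registers with values at most 3. With precision $20b$, its error is at most $2^{-19b}$. Its cost is $O(1+c_{\rm out}^2b/u^2)=O(b)$, which suffices for Theorem 2.

For Theorem 1 this cost could exceed the budget when $c_{\rm out}^2\gg k$. The following observation removes it.

**Remark 1** (Output gains). Suppose the final Add is built like every other Add, at its ordinary cost. The host then outputs $\nu_i$ times output $i$ of the program, with $\nu_i\in[1,2]$. The factors $\nu_i$ depend only on the wires. They are therefore determined by the *shape* of the program, meaning its Moves and the registers and precisions of its Adds. They do not depend on the matrices $A$. So we may fix the shape, read off the $\nu_i$, and only then choose the matrices.

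### 3.3 Large Kernel Approximation (Proof of Lemma 2)

Split $\mathbf K$ into four subkernels with disjoint supports, each in a closed quadrant, and treat them in turn. By symmetry, consider the offsets $\{0,\dots,d-1\}^2$, and extend the subkernel by zeros. All shifts below compose by (2). All Adds have precision $20b$. Put $s=\min\{d,\lfloor v/p\rfloor\}$.

**Case $s=d$.** Form the images $\tau_{(\alpha,0)}x$, for $0\le\alpha<d$, with $O(d)$ Moves. They occupy $dp\le v$ registers. For $t=0,\dots,d-1$, use one Add to add $\sum_\alpha K_{(\alpha,t)}\tau_{(\alpha,t)}x$ to $y$, and then shift all the copies by $(0,1)$. The cost is $O(d(1+dpqb/u^2))$.

**Case $s<d$.** Here $v/2\le sp\le v$. Put $s'=\min\{\lceil d/s\rceil,\lfloor v/q\rfloor\}$. Cut the offsets into strips of $ss'$ consecutive first coordinates. Since $ss'\le2d$, there are at most $3d/(ss')$ strips. Write $K=K^+-K^-$ for the positive and negative parts.

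For the strip starting at $o$, form $\tau_{(o+\alpha,0)}x$, for $0\le\alpha<s$, with $O(d)$ Moves. Take groups $z_\beta^\pm$ of $q$ zero registers each, for $0\le\beta<s'$. For $t=0,\dots,d-1$, perform all the updates
$$z_\beta^\pm\leftarrow z_\beta^\pm+\sum_{\alpha<s}K^\pm_{(o+\alpha+\beta s,\,t)}\,\tau_{(o+\alpha,\,t)}x$$
with a single Add, and shift the copies of $x$ by $(0,1)$. Then shift each $z_\beta^\pm$ by $(\beta s,0)$, using $O(d)$ Moves in all. Finally, add $\sum_\beta(z_\beta^+-z_\beta^-)$ to $y$. This sum is the contribution of the strip to $\mathbf K*x$.

The last Add has $2s'q$ sources and $q\le2sp$ destinations. So a strip costs $O(d(1+sp\,s'q\,b/u^2))$. If there is more than one strip, then $s'q\ge v/2$, and the term $1$ is dominated by the other. Summing over the strips gives $O(d+d^2pqb/u^2)$.

**Error.** In the exact computation, no ReLU receives a negative number. Since $\sigma$ is 1-Lipschitz, it suffices to add up the errors entering one output channel. Each non-zero kernel entry is used once, on a value at most 2. These uses contribute at most $e_x+2d^2p\,2^{-20b}$. The maximum norms of all registers $z_\beta^\pm$ used for this channel sum to at most 4, so merging them contributes at most $4\cdot2^{-20b}$. The total error is at most $e_y+e_x+2^{-18b}$. □

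Two further properties will be needed. The shape of these instructions depends only on $d$, $p$ and $q$. Also, since zero coefficients are exact, the result at a pixel depends on the first word only within distance $d-1$, and on the second only at that pixel.

### 3.4 Storing Many Channels in a Few (Proof of Lemma 3)

A *short routine* has $O(1)$ non-negative variables and consists of $O(b)$ assignments. Each assigns to a variable the ReLU of an affine combination of the variables, with coefficients in $[-8,8]$. For example, multiplication by $2^{\pm O(b)}$ is short.

Let $\eta=2^{-10b}$. Call $z\in[0,2^{10b}]$ *safe* if $z-\lfloor z\rfloor\le1-\eta$.

**Lemma 4.** *(a) Short routines compute $\Lambda(z)=\operatorname{dist}(z,2\mathbb Z)$ on $[0,2^{10b+1}]$, and a function $F$ with $F(z)=\lfloor z\rfloor$ for all safe $z$.*

*(b) Let $m\ge b$. A short routine can be applied to $n\le v$ disjoint tuples of registers with values at most $2^{10b}$, with error at most $2^{-m}$, at cost*
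$$O\big(b+nb\sqrt m/u+nbm/u^2\big).$$

*Proof.* (a) Let $\varphi(t)=\sigma(2t-4\sigma(t-\frac12))$. On $[0,1]$, its $r$-th iterate is $\operatorname{dist}(2^rt,2\mathbb Z)$. Taking $r=10b+1$ gives $\Lambda$. Define
$$\chi=\sigma\big(\Lambda(z+\eta)-\Lambda(z)\big)/\eta,\qquad F(z)=\sigma\big(z-\sigma(\Lambda(z)+\chi-1)-\sigma(1-\Lambda(z)-\chi)\big).$$
For safe $z$, both $z$ and $z+\eta$ lie in $[\lfloor z\rfloor,\lfloor z\rfloor+1]$. If $\lfloor z\rfloor$ is even, then $\chi=1$ and $z-\lfloor z\rfloor=\Lambda(z)$. If it is odd, then $\chi=0$ and $z-\lfloor z\rfloor=1-\Lambda(z)$. In both cases $F(z)=\lfloor z\rfloor$.

(b) Process the tuples in batches of $h=\min\{n,\lceil u/\sqrt m\rceil\}$. An assignment on a batch takes $O(1)$ Moves and one Add with $O(h)$ sources and destinations. Distinct tuples do not interact, since zero coefficients are exact. Each assignment increases magnitudes and earlier errors by at most a constant factor, so precision $m+O(b)$ suffices. The cost is $O(\frac nh\,b\,(1+h^2m/u^2))$, which gives the bound. □

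**One register.** Let $Q=2^{7b}$. A stack of integers $\omega_1,\dots,\omega_n\in[0,2^{6b+1}]$, with $\omega_1$ on top, is represented by
$$s=\sum_{t=1}^n\omega_tQ^{-t}\in[0,1/4].$$
An element $y\in\mathbb G$ is stored as the integer $2^{6b}y$. Write $\tilde s$ and $\tilde y$ for the actual register contents. We use two short routines:

- *Push:* set $\omega=F(2^{6b}\tilde y+\frac12)$ and $\tilde s\leftarrow(\tilde s+\omega)/Q$.
- *Pop:* set $\omega=F(Q\tilde s+\frac12)$ and $\tilde s\leftarrow\sigma(Q\tilde s-\omega)$, and return $2^{-6b}\omega$.

Suppose the height $n$ never exceeds $H$, and run both routines with error $2^{-m}$, where $m=7bH+20b$. We claim that $\Delta=Q^n|\tilde s-s|$ stays below $1/8$. It is zero initially.

In a push, the argument of $F$ lies in $2^{6b}y+[1/4,3/4]$. In a pop with $\Delta\le1/8$, it lies in $\omega_1+[3/8,7/8]$. In both cases it is safe and $\omega$ is correct. The exact routine then does not increase $\Delta$, and its execution adds at most $Q^H2^{-m}=2^{-20b}$. There are at most $2^b$ operations, so the claim follows by induction.

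**Words.** Put $r_j=\min\{j^2,b\}$. A stack of level $j$ consists of $g_j=\lceil v/r_j\rceil\le2v/r_j$ such registers. Each receives at most $r_j$ channels of every word. Thus $\sum_{j\le b}g_j=O(v)$, and we may take $H=2^jr_j$ and $m=O(2^jr_jb)$.

Pushing or popping a word takes $r_j$ applications of Lemma 4(b) with $n\le g_j$. The cost is
$$O\big(r_jb+b\sqrt m+bm/u\big)=O\big(j2^{j/2}b^{3/2}+2^jb^3/u\big).\qquad\square$$

## A CNN Approximation (Proofs of Theorems 1 and 2)

We work on the event of Lemma 1, so it suffices to give programs. Each has cost at most $L/C_1$ when $C$ is large, and hence has at most $2^b$ instructions.

### A.1 Proof of Theorem 1

Every layer fits in one word, and all hidden activations of the target lie in $[0,1]$. Given the input $x$ of layer $i$, set a word $y$ to the constant 1 and apply Lemma 2. Its hypothesis holds because $|\mathbf K'*x|\le1$ for every subkernel. Then subtract 1 with an Add of precision $20b$, which also applies the ReLU when $i<\ell$. This Add has one source, so it costs $O(1)$.

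Each layer increases the error by at most $2^{-17b}$, so the final error is at most $2^{-16b}$. The total cost is $O(R+kb/w^2)$.

We build the final Add as in Remark 1. The shape of the program depends only on the target's architecture, so the output gains $\nu_i\in[1,2]$ are known in advance. Run the program for the target whose $i$-th filter in the last layer is divided by $\nu_i$. This is still a target, and the host outputs $f$ with error at most $2\cdot2^{-16b}\le2^{-b}$. □

### A.2 Proof of Theorem 2, Part 1

**A discrete target.** For $\xi\in[0,1)$, call $x\in[0,1]$ *$\xi$-safe* if $2^{3b}x+\xi$ is safe. Each $x$ excludes a set of $\xi$ of measure $\eta$. Since $2^b\eta<1$, we can fix $\xi$ so that all elements of $V$ are $\xi$-safe. The rest of the proof uses only that the entries of $\mathbf X$ are $\xi$-safe.

Define $\hat f$ from $f$ by three changes:

- replace each input entry $x$ by $2^{-3b}\lfloor2^{3b}x+\xi\rfloor\in[0,1]$;
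- round each weight towards zero to a multiple of $2^{-3b}$;
- round each hidden activation down to a multiple of $2^{-3b}$.

The kernels still have norm at most 1, so $\hat f$ is within $(k+\ell)2^{-3b}\le2^{1-2b}$ of $f$. If $x$ is the input of a layer of $\hat f$ and $\mathbf K'$ is a subkernel of that layer, then
$$1+\mathbf K'*x\ \text{ has entries in }\mathbb G. \tag{3}$$

**Lists.** Cut the channels of layer $i$ into $n_i=\lceil c_i/v\rceil$ words. Note that $n_0=n_\ell=1$. A list of $n$ words is kept on a stack of level $\lceil\log_2n\rceil\le b$. A stack of level 0 is an ordinary word, accessed by Moves. We reserve a constant number of stacks at each level, which takes $O(v)$ registers. A stack is set to zero before receiving a list, and never holds two lists at once.

Let $j\ge1$. Using spare stacks to restore the order, a list of at most $2^j$ words can be created, copied in whole or in part, or updated word by word, with $O(2^j)$ stack operations of level at most $j$. These cost $O(2^jt_j)$. We call the cost of such operations *traffic*.

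**Multiplying lists.** Let $x$ and $y$ be lists of at most $2^j$ words. We perform $y\leftarrow y+\mathbf K*x$ recursively. For $j=0$, use Lemma 2. Otherwise, split each list into at most two parts of at most $2^{j-1}$ words. For each of the at most four pairs of parts, copy both to stacks of level $j-1$, recurse with the corresponding block of $\mathbf K$, and write back the part of $y$. Only one call is active at each level, so the reserved stacks suffice.

Lemma 2 is called exactly once for each pair of a word of $x$ and a word of $y$. The traffic satisfies $T_0=0$ and $T_j\le4T_{j-1}+O(2^jt_j)$. Hence
$$T_j=O\Big(4^j\sum_{h=1}^j2^{-h}t_h\Big)=O(4^j\Gamma),\qquad\Gamma=b^{3/2}+b^4/u. \tag{4}$$

**Computing a layer.** We round the input with the short routine $x\mapsto2^{-3b}F(2^{3b}x+\xi)$. To compute some channels of a layer, create a list of ones and add the convolution to it. For a hidden layer, then apply to each word the short routine
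$$\tilde y\mapsto2^{-3b}F\big(2^{3b}(\sigma(\tilde y-1)+2^{-7b})\big). \tag{5}$$
Both routines are run with error $2^{-20b}$. The traffic needed to create the list and to apply (5) is also within the bound (4).

**Order of the computation.** Call $i\in\{1,\dots,\ell-1\}$ a *peak* if $c_i>\max\{c_{i-1},c_{i+1}\}$. No two peaks are adjacent.

If neither $i-1$ nor $i$ is a peak, compute all of layer $i$ from layer $i-1$, and discard the latter. Let $n=\max\{n_{i-1},n_i\}$. The traffic is $O(\Gamma n^2)$, and is zero if $n=1$. An index $h$ that is not a peak and has $n_h\ge2$ satisfies $0<h<\ell$ and
$$n_h^2\le\frac{4c_h^2}{v^2}\le\frac{4c_h\max\{c_{h-1},c_{h+1}\}}{v^2}\le\frac{4(k_h+k_{h+1})}{v^2}.$$
So these steps have total traffic $O(\Gamma k/v^2)$.

If $i$ is a peak, put $r=\max\{n_{i-1},n_{i+1}\}\le n_i$. Divide the words of layer $i$ into at most $2n_i/r$ groups of at most $r$ words. Create the list of ones for layer $i+1$. For each group, compute its activations from layer $i-1$, add its contribution to that list, and discard it. At the end, discard layer $i-1$ and, if $i+1<\ell$, apply (5). The traffic is zero if $r=1$. Otherwise it is
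$$O(\Gamma n_ir)=O\big(\Gamma(k_i+k_{i+1})/v^2\big).$$
These steps also have total traffic $O(\Gamma k/v^2)$.

**Correctness.** We show by induction along the program that the activations of $\hat f$ are held with error at most $2^{-20b}$, and the partial sums (3) with error at most $2^{-15b}$.

A call of Lemma 2 increases the error of a partial sum by at most $2^{-17b}$, and there are at most $2^b$ calls. Every pushed word is therefore within $2^{-7b}$ of its exact value, which has entries in $\mathbb G$. By Lemma 3, a push and a pop at a positive level reset its error to at most $2^{-20b}$.

Now consider (5), and let $y\in\mathbb G$ be the exact value. The number $2^{3b}\sigma(y-1)$ is a multiple of $2^{-3b}$. The argument of $F$ exceeds it by an amount in
$$[2^{-4b}-2^{-12b},\,2^{-4b}+2^{-12b}]\subseteq[0,\,2^{-3b}-\eta].$$
So the argument is safe and has the same integer part. Thus (5) yields the activation of $\hat f$, which completes the induction.

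The last word holds $1+f(\mathbf X)$ with error at most $2^{1-2b}+2^{-15b}\le2^{-b-1}$. The final Add subtracts 1, at cost $O(b)$ and with error at most $2^{-19b}$.

**Cost.** The calls of Lemma 2, together with the Moves at level 0, cost
$$O\Big(\sum_i\big(d_in_{i-1}n_i+k_ib/u^2\big)\Big)=O\big(R+N/w+kb/w^2\big).$$
By Lemma 4(b), rounding layer $i$ costs $O(bn_i+c_ib^{3/2}/u)=O(b+c_ib^{3/2}/w)$. Over all layers, including the input, this is $O(\ell b+b^{3/2}N/w)$. Adding the traffic $O(\Gamma k/w^2)$ gives $O(L_0)$. □

### A.3 Proof of Theorem 2, Part 2

Let $\rho=R-\ell$. The *window* of a pixel consists of the entries of $\mathbf X$ within maximum distance $\rho$ of it. A window has fewer than $M=c_{\rm in}(2\rho+1)^2+1\le2^{4b}$ entries. Keeping a copy of $\mathbf X$, run the program of part 1, without its final Add, for each $\xi\in\{0,1/M,\dots,(M-1)/M\}$ in turn. Call the result $y_\xi\ge0$.

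**Locality.** Fix an execution. Data move between pixels only in Lemma 2, by at most $d_i-1$ in layer $i$. Stacks and scratch registers are cleared before reuse. So $y_\xi$ at a pixel depends only on the window of that pixel. If this window is $\xi$-safe, we may replace all other entries by $\xi$-safe values without changing $y_\xi$ there. Part 1 then shows that $y_\xi$ is within $2^{-b-1}$ of $1+f(\mathbf X)\in[0,2]$ at that pixel.

**Detecting unsafe windows.** Define
$$\psi_\xi(x)=\sigma\big(2-\operatorname{dist}(2^{3b}x+\xi,\mathbb Z)/\eta\big).$$
This is a short routine, since $\operatorname{dist}(z,\mathbb Z)=\Lambda(2z)/2$. Let $\Psi_\xi$ be the sum of $\psi_\xi$ over the window. If the window has an entry that is not $\xi$-safe, then $\Psi_\xi\ge1$. Since $1/M>4\eta$, each entry has $\psi_\xi\ne0$ for at most one of our values of $\xi$. Hence every pixel has some $\xi$ with $\Psi_\xi=0$.

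We compute $\Psi_\xi$ by summing over the channels, then along rows, then along columns. This costs $O(\rho+b+c_{\rm in}b^{3/2}/w)=O(L_0)$. Each term passes through at most three approximate coefficients. With precision $30b$ throughout, the error is $O(M2^{-30b})\le2^{-20b}$.

**Combining the runs.** Keep a word $Y$, initially zero. After each run, compute $t=\sigma(2-y_\xi)$ with one Add of precision $30b$. The result lies in $[0,3]$, however large $y_\xi$ is. Then apply, with error $2^{-20b}$, the short routine
$$Y\leftarrow\max\{Y,\ \sigma(2-t-3\Psi_\xi)\}.$$
These two steps also cost $O(L_0)$.

Fix a pixel and an output channel, and call the second argument of the maximum the *candidate*. If the window is not $\xi$-safe, the candidate is $0\le1+f$. If it is $\xi$-safe, the candidate is at most $1+f+2^{-b-1}+2^{-19b}$. For a $\xi$ with $\Psi_\xi=0$, it is also at least $1+f-2^{-b-1}-2^{-19b}$. The $M$ updates add an error of at most $2^{-16b}$. After the final Add subtracts 1, the output is therefore within $2^{-b}$ of $f$. The total cost is $O(ML_0)$. □

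## B Lower Bound (Proof of Theorem 3)

Use the offsets $\{0,\dots,d-1\}^2$, and let $e=(d-1,0)$. The shift $\tau_{\ell e}$ is a target of the given architecture. Changing one input entry from 0 to 1 changes its output by 1 at distance $\ell(d-1)$. A stack of $L$ centred $3\times3$ convolutions cannot react beyond distance $L$. Since $\varepsilon<1/2$, we get $L\ge\ell(d-1)\ge R/2$.

Next, let $\mathbf A^1,\dots,\mathbf A^\ell$ be kernels with $c$ inputs and $c$ outputs, supported on $\{0,\dots,d-2\}\times\{0,\dots,d-1\}$, with entries in $[0,1/(cd^2)]$. Starting from $P^0=\mathbf X$ and $Y^0=0$, define
$$P^i=\tau_eP^{i-1},\qquad Y^i=\Big(1-\frac1i\Big)Y^{i-1}+\frac1i\,\mathbf A^i*P^{i-1}.$$
All values are non-negative and all filters have $\ell_1$ norm at most 1. So the map
$$\mathbf X\mapsto Y^\ell=\frac1\ell\sum_{i=1}^\ell\mathbf A^i*\tau_{(i-1)e}\mathbf X$$
is a target of the given architecture.

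The shifted supports of the $\mathbf A^i$ are disjoint. Take $D\ge\ell d$, and inputs with a single entry 1, located at pixel $(1,1)$. The outputs then list all entries of the kernels $\mathbf A^i/\ell$. There are $\ell c^2d(d-1)\ge k/8$ such entries, and each can be chosen freely in $[0,1/k]$.

We may assume $3k\varepsilon<1$, as otherwise the claim is trivial. Restricting the entries to multiples of $3\varepsilon$ gives at least $(3k\varepsilon)^{-k/8}$ targets, no two of which are approximated by the same pruning. A network with $n$ weights has at most $2^n$ prunings, and the bound follows. □

## C Random Subset-Sum Theorem

We use the following form of Lueker's theorem, as stated in da Cunha et al. (2023, Theorem 1.1).

**Theorem 4** (Lueker, 1998). *There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,1/3)$ and $n\ge C_0\log(1/\epsilon)$. With probability at least $1-\epsilon$, every point of $[-1,1]$ is within $\epsilon$ of a subset sum of $n$ i.i.d. $\mathrm{Unif}([-1,1])$ variables.*

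**Lemma 5.** *There are absolute constants $\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$. For $t\le n$, let $\alpha_t,\alpha'_t\in[1/8,8]$ be fixed, and let $W_t,W'_t$ be i.i.d. $\mathrm{Unif}([-1,1])$. With probability at least $1-2^{-\kappa n}$, every $z\in[-16,16]$ is within $2^{-\kappa n}$ of a sum*
$$\sum_{t\in S}\alpha_tW_t-\sum_{t\in S'}\alpha'_tW'_t$$
*in which all the selected $W_t$ and $W'_t$ are non-negative.*

*Proof.* Mark $\alpha_tW_t$ if it lies in $[0,1/8]$, and do the same for $\alpha'_tW'_t$. The marks are independent, and each has probability at least $1/128$. Given the marks, the marked values are i.i.d. uniform on $[0,1/8]$. Except with probability $2e^{-n/1024}$, each family has at least $n/256$ marks.

Pair marked values from the two families. In each pair, use an auxiliary fair coin to select either the first value or the negative of the second. This gives at least $n/256$ i.i.d. $\mathrm{Unif}([-1/8,1/8])$ variables.

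Divide them into 128 groups of size $\Omega(n)$, and apply Theorem 4 to each group, after scaling by 8, with $\epsilon=2^{-\Omega(n)}$. Each group then approximates every point of $[-1/8,1/8]$, and in particular $z/128$. Summing the errors and the failure probabilities proves the lemma for small $\kappa$ and large $n_0$. □
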